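\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{\bf Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bI}{{\bf I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Width Cost of Descending Constraints in Piecewise-Affine Unrolled Networks}
\author{Claude}
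\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Descending constraints ask each layer of an unrolled network to shrink the expected gradient norm, or the expected distance to the optimum, by a factor $1-\epsilon$. A network that meets them converges exponentially in its depth $L$. We ask how wide it must be. We consider margins $\epsilon\le 1/2$ and piecewise-affine layers of width $w$ that receive only the problem data and the previous estimate. We assume that the graph of the solution map does not concentrate near any hyperplane and, for the gradient constraints, that the objective is strongly convex. We prove that the constraints are then infeasible unless $\epsilon\sqrt L=O(\log 2w)$, and that they impose an error floor $\exp(-O(\log^2(2w)/\epsilon))$ which neither depth nor data can lower. They also suppress error correction: after $O(\epsilon^{-1}\log 2wL)$ layers, a sufficiently small perturbation reaches the output almost unchanged for most inputs. For a scalar least-squares problem with a random coefficient, we show that the smallest feasible width of a noiseless network is $\Theta((1-\epsilon)^{-\sqrt L})$, uniformly in $\epsilon$ and $L$. On the same problem, an unconstrained network with two ReLUs per layer has error $O(2^{-L})$, and adding one dummy coordinate makes the constraints feasible at constant width for every depth.
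\end{abstract}

\section{Introduction}

Algorithm unrolling turns the iterations of a solver into the layers of a trainable network \cite{GL10,MLE21}. The output of each layer is read as an estimate of the solution, and this reading is a large part of the method's appeal. Training on the last layer alone does not enforce it, since the intermediate outputs may wander far from the solution.

Hadou, NaderiAlizadeh, and Ribeiro \cite{HNR23} address this with \emph{descending constraints}. They require every layer to reduce an expected residual by a factor $1-\epsilon$, and they train the network using constrained learning theory \cite{Chamon22}. Their analysis gives convergence at an exponential rate to a region whose radius shrinks with the sample size. The framework does not prescribe the layers, which may be generic multilayer perceptrons (MLPs). It has since been applied to transformers \cite{PHR26} and to learned primal-dual updates \cite{HR26}.

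These guarantees assume that the constraints are feasible. In \cite{HNR23}, the assumption is supported by the expressive power of neural networks and the freedom to tune $\epsilon$. There is also a classical reason to expect it to be mild: deep ReLU networks of constant width approximate some smooth nonlinear maps with an error that decays exponentially in depth \cite{Yar17}. One might hope to arrange such a network so that each layer contributes its share of the decay.

Existing results do not decide whether this is possible. Counting linear regions \cite{Tel16,Yar17,SS17} shows that a network of width $w$ and depth $L$ has error at least $(Cw)^{-2L}$ on a smooth, strongly convex scalar target. Compared with $(1-\epsilon)^L$, this forces only a constant width. Networks that store just the input and one running output are universal approximators \cite{HS17}, but that result places no condition on intermediate errors. The closest positive results are due to Zhang, Shen, and Xu, who construct fixed-width ReLU networks with monotone residuals \cite{ZSX26a} and sine-ReLU networks with geometric error bounds at every layer \cite{ZSX26b}. Both constructions pass hidden features alongside the estimate, and neither guarantees a fixed contraction at every layer. On the side of necessary conditions, the deep layers of a convergent learned iterative shrinkage and thresholding algorithm (LISTA) must inherit the weight structure of the original algorithm \cite{Chen18,Ablin19}. The reason is that they must nearly fix the solution, an observation that we also use.

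In this paper, we show that descent takes away most of the benefit of depth when the layers are piecewise affine, the estimate is the only state, and the solution map is curved. A deep network is expressive because its state records what earlier layers have computed. The constraints pin that state to the solution, which is a function of the input alone. Later layers then activate almost exactly as they would at the solution, whatever happened before. We measure this effect through the entropy of the activation patterns. Our contributions, for $\epsilon\le1/2$ and under the assumptions just described, are as follows:
\begin{itemize}
\item We prove that feasibility requires $\epsilon\sqrt L=O(\log 2w)$ in any fixed dimension. At fixed width, the factor $(1-\epsilon)^L$ is therefore at best root-exponential in $L$. At fixed width and margin, the error has a positive floor (Section~\ref{sec:rate}).
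\item We prove that the late layers of a descending network transmit small perturbations almost unchanged. If Gaussian noise is injected at the scale $(1-\epsilon)^l$ of layer $l$, the required size becomes exponential in $\epsilon L$ (Section~\ref{sec:robust}).
\item For a scalar least-squares problem, we determine the smallest feasible width up to constant factors. We also show that the barrier disappears there if the constraints are dropped or one dummy coordinate is added (Section~\ref{sec:case}).
\end{itemize}
To our knowledge, these are the first lower bounds on the width needed to satisfy descending constraints that grow with the depth.

\section{Problem Formulation}\label{sec:PF}

Let $\bx\in\mathbb R^p$ be a random problem instance, and let $\by^*=\by^*(\bx)\in\mathbb R^d$ minimize the objective $f(\cdot;\bx)$. We write $D=p+d$ and $\bz^*=(\bx,\by^*)$. As in \cite{HNR23}, an unrolled network of depth $L$ computes
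\begin{equation}\label{eq:net}
\by_l=\phi_l(\bx,\by_{l-1}+\bn_l),\qquad l=1,\dots,L.
\end{equation}
Here $\bn_l\sim\mathcal N(0,\sigma_l^2\bI)$ with deterministic $\sigma_l\ge0$, and $\bx,\by_0,\bn_1,\dots,\bn_L$ are independent. The network is \emph{noiseless} if every $\sigma_l$ is zero.

A layer $\phi:\mathbb R^D\to\mathbb R^d$ has \emph{width} $w\ge1$ if there are affine functions $a_1,\dots,a_w$, called \emph{gates}, such that $\phi$ is affine on each set where the \emph{pattern} $(\one\{a_j>0\})_{j\le w}$ is constant. We fix one affine map for each pattern. The coefficients are unrestricted, they may differ between layers, and continuity is not required. The main example is a \emph{ReLU layer with $w$ units},
\begin{equation}\label{eq:relu}
\phi(\bz)=A(\bz)+\textstyle\sum_{j=1}^w{\bf c}_j[a_j(\bz)]_+,
\end{equation}
with $A$ affine. With $2d$ more hidden units, it takes the residual form $\by-\mathrm{MLP}(\by,\bx)$ used in \cite[Sec.~II]{HNR23}.

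We use the classical fact that $k$ gates on $\mathbb R^D$ produce at most $\sum_{i\le D}\binom ki\le(k+1)^D$ patterns. It shows that a ReLU MLP with $k$ hidden layers of $m$ units is a layer of width at most $k(m+1)^{Dk}$: take as gates all the affine forms that its preactivations can assume.

The two families of descending constraints in \cite{HNR23} require, for $l=1,\dots,L$,
\begin{align}
\E\|\nabla f(\by_l;\bx)\|&\le(1-\epsilon)\,\E\|\nabla f(\by_{l-1};\bx)\|,\tag{CI}\label{CI}\\
\E\|\by_l-\by^*\|&\le(1-\epsilon)\,\E\|\by_{l-1}-\by^*\|.\tag{CII}\label{CII}
\end{align}
Throughout, the margin satisfies $0<\epsilon\le1/2$, logarithms are natural, and
\[
q=1-\epsilon,\quad\gamma=\log(1/q),\quad Z_l=\E\|\by_l-\by^*\|.
\]
Thus $\epsilon\le\gamma\le2\epsilon$ and $\gamma<1$. When we use \eqref{CI}, we assume that every $f(\cdot;\bx)$ is differentiable and $\mu$-strongly convex, so that $\|\nabla f(\by;\bx)\|\ge\mu\|\by-\by^*\|$. We also assume that the initial residual has finite mean. Either family then implies
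\begin{equation}\label{eq:env}
Z_l\le Rq^l,\qquad 0\le l\le L,
\end{equation}
where $R=\max\{1,\E\|\nabla f(\by_0;\bx)\|/\mu\}$ for \eqref{CI} and $R=\max\{1,Z_0\}$ for \eqref{CII}. We call a network \emph{descending} if it satisfies \eqref{eq:env}. Our lower bounds need only this weaker property, so they do not depend on how the network is trained.

\section{Limits of Constrained Unrolled Optimizers}\label{sec:limits}

We first describe the problems to which the lower bounds apply. We then examine the two benefits sought from descending constraints, namely convergence and resilience to perturbations.

\subsection{Curved Solution Maps}

An affine solution map is computed exactly by one layer, so some nonlinearity has to be assumed.

\begin{assumption}\label{A1}
There are $K\ge1$ and $\alpha\in(0,1]$ such that, for every affine hyperplane $\Gamma\subset\mathbb R^D$ and every $s>0$,
\[
P\big(\mathrm{dist}(\bz^*,\Gamma)\le s\big)\le Ks^\alpha.
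\]
\end{assumption}

This is a global form of the decay conditions used in Diophantine approximation \cite{KM98,KLW04}. The following standard criterion, in the spirit of \cite{KM98}, makes it easy to check.

\begin{proposition}\label{prop:analytic}
Let $\bx$ have a bounded density on a compact box, and let $\by^*$ be real analytic on a connected open neighborhood of the box. If no nontrivial linear combination of the coordinates of $\by^*$ is affine in $\bx$, then Assumption~\ref{A1} holds.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:analytic}.
\end{proof}

For example, consider $f=\frac12\|\bA\by-\bb\|^2$, where $\bx=(\bA,\bb)$ is uniform on a compact box whose matrices are all invertible. If ${\bf c}^\top\bA^{-1}\bb$ were affine, then ${\bf c}^\top\bA^{-1}$ would be constant on an open set, which forces ${\bf c}=0$. Hence the assumption holds.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,d,K,\alpha,R$, and on $\mu$ or $\hat\sigma$ where these appear. They never depend on $w$, $L$, or $\epsilon$.

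\subsection{Convergence Guarantees}\label{sec:rate}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{A1}, every descending network of width $w$ and depth $L$ satisfies
\begin{equation}\label{eq:general}
\epsilon\sqrt L\le C\log 2w
\quad\text{and}\quad
Z_L\ge\exp\Big(-\frac{C\log^2 2w}{\epsilon}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The first inequality limits the range of the feasibility assumption in \cite[Sec.~III-B]{HNR23}. No fixed width and margin remain feasible as $L\to\infty$. If the margin is tuned to the depth, the contraction factor obeys $(1-\epsilon)^L\ge\exp(-C\sqrt L\log 2w)$. The second inequality is an error floor that holds at every feasible depth.

The analysis in \cite{HNR23} allows the constraints to be violated by a statistical slack $\zeta$, and its radius of convergence is at least $\zeta/\epsilon$. The next result shows that more data cannot drive this radius to zero.

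\begin{corollary}\label{cor:slack}
Under Assumption~\ref{A1}, suppose that a network of width $w$ and depth $L>C\epsilon^{-2}\log^2 2w$ satisfies all the constraints \eqref{CI}, or all the constraints \eqref{CII}, with $\zeta\ge0$ added to their right-hand sides. Then
\[
\zeta/\epsilon\ge\exp\big(-C\epsilon^{-1}\log^2 2w\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\subsection{Robustness to Perturbations}\label{sec:robust}

A motivation for descending constraints is that iterative solvers recover from perturbations of their iterates. Let $\by_L^{t,\bv}$ be the output when $\by_t$ is replaced by $\by_t+\bv$, with the input and the noise unchanged.

\begin{theorem}\label{thm:perturb}
Under Assumption~\ref{A1}, consider a descending network of width $w$ and depth $L$. Let $0<\eta\le1/2$ and
\[
C\epsilon^{-1}\log(wL/\eta)\le t<L.
\]
With probability at least $1-\eta$, all $\bv$ with $\|\bv\|\le(\eta/(wL))^C$ satisfy
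\begin{equation}\label{eq:perturb}
\|\by_L^{t,\bv}-\by_L-\bv\|\le\eta\|\bv\|.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:perturb}.
\end{proof}

Late layers thus remove almost none of a small perturbation, even though each of them reduces the expected error bound. This has a consequence for the training problem of \cite{HNR23}, which imposes the constraints in the presence of injected noise.

\begin{corollary}\label{cor:noise}
Under Assumption~\ref{A1}, a descending network with $\sigma_l\ge\hat\sigma q^l$ for all $l$, where $\hat\sigma>0$, satisfies $wL\ge c\,e^{c\epsilon L}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:perturb}.
\end{proof}

\begin{remark}
These results do not cover layers that evaluate a nonlinear gradient, use smooth activations, or carry extra state. Assumption~\ref{A1} also fails for least squares with a fixed matrix and for sparse coding, where the solution map is piecewise affine. We therefore make no claim about the experiments in \cite{HNR23}. The results restrict the general framework when generic piecewise-affine layers must learn the update.
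\end{remark}

\section{Case Study: Scalar Least Squares}\label{sec:case}

We now show that the square root in Theorem~\ref{thm:general} cannot be improved, by finding the required width for one problem up to constant factors.

\subsection{Problem Formulation}

Let $p=d=1$ and
\begin{equation}\label{LS}
f(y;x)=\tfrac12(xy-1)^2,\qquad x\sim\mathrm{Unif}[1,2].\tag{LS}
\end{equation}
The solution is $g(x)=1/x$, and Assumption~\ref{A1} holds by Proposition~\ref{prop:analytic}. The initialization $y_0$ may have any law with finite mean. The problem is well conditioned: gradient descent with step size $2/5$ satisfies both families of constraints with $\epsilon=2/5$ at every depth.

\subsection{Unconstrained Unrolling}

Without constraints, depth is exponentially effective even though the state is a single number.

\begin{proposition}\label{prop:free}
On \eqref{LS}, every network of width $w$ and depth $L$ satisfies
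\[
Z_L\ge c\,(wL)^{-11}(4w+1)^{-L},
\]
with an absolute constant $c$. For $w\ge2$ and even $L$, there is a noiseless network of ReLU layers with at most $w$ units each for which $Z_L\le3(\lfloor w/2\rfloor+1)^{-L}$.
\end{proposition}
\begin{proof}
See Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

The lower bound has exponent $L$, whereas counting linear regions gives $2L$. Roughly, a network with a scalar state must resolve the input twice, once in its early layers and once in its late layers. This factor of two is needed for the sharp result below.

\subsection{Constrained Unrolling}

Fix either \eqref{CI} or \eqref{CII}. Let $w^*(L,\epsilon)$ be the smallest width of a noiseless network of depth $L$ that satisfies the chosen constraints on \eqref{LS}.

\begin{theorem}\label{thm:sharp}
There are $c,C>0$, depending only on $\E|y_0|$, such that for all $L\ge1$ and $0<\epsilon\le1/2$,
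\begin{equation}\label{eq:sharp}
c\,(1-\epsilon)^{-\sqrt L}\le w^*(L,\epsilon)\le210\,(1-\epsilon)^{-\sqrt L}.
\end{equation}
The upper bound is attained by ReLU layers. Moreover, every network of width $w$ that satisfies the constraints, at any depth, has
\begin{equation}\label{eq:floor}
Z_L\ge\exp\big(-(\log w+C)^2/\gamma\big).
\end{equation}
For $w\ge420$, some such network has
\begin{equation}\label{eq:attain}
Z_L\le C\exp\big(-(\log w-\log210)^2/\gamma\big).
\end{equation}
\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}.
\end{proof}

For fixed $w>210$ and large $L$, the best feasible value of $(1-\epsilon)^L$ lies between $(c/w)^{\sqrt L}$ and $(210/w)^{\sqrt L}$. In comparison with Proposition~\ref{prop:free}, the exponent drops from $L$ to $\sqrt L$. Alternatively, fix the margin and a small target error $\delta$. A descending network then needs width at least $c\exp\sqrt{\gamma\log(1/\delta)}$, however deep it is. An unconstrained network needs only $O(\log(1/\delta))$ units in total.

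Both halves of the proof rest on the same count. At layer $l$, the estimate is within about $q^l$ of the curve $g$, and a line stays that close to the curve over a length of about $q^{l/2}$. A typical input therefore meets about $wq^{l/2}$ useful gates, and their logarithms sum to $\log^2w/\gamma$ to leading order. Matching this with $\gamma L$ gives $\log w\approx\gamma\sqrt L$.

\subsection{Removing the Barrier}

The obstruction is a lack of memory. One coordinate whose optimal value is zero violates Assumption~\ref{A1} and supplies that memory.

\begin{proposition}\label{prop:dummy}
Let $f(y,y';x)=\frac12(xy-1)^2+\frac12(y')^2$, with $x$ uniform on $[1,2]$ and any initialization of finite mean. For either \eqref{CI} or \eqref{CII}, there is an infinite noiseless network of ReLU layers, with at most seven units each, that satisfies the constraints at every layer with $\epsilon=1/2$.
\end{proposition}
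\begin{proof}
The construction adapts Yarotsky's series for the square \cite{Yar17}; see Appendix~\ref{app:dummy}.
\end{proof}

\begin{remark}
The upper bounds are existence results. Those in Proposition~\ref{prop:free} and Theorem~\ref{thm:sharp} use large weights and exact arithmetic, and we do not claim that training finds them. The constants in the lower bounds are not optimized.
\end{remark}

\section{Conclusions}

We studied the feasibility of descending constraints for piecewise-affine layers whose only state is the estimate. On curved problems, the constraints limit the depth to $O(\epsilon^{-2}\log^2 2w)$, impose an error floor, and prevent late layers from correcting small perturbations. For scalar least squares, the necessary and sufficient width is of order $(1-\epsilon)^{-\sqrt L}$. In that example, either access to the gradient or one extra coordinate restores descent at every depth. Matching upper bounds for general multivariate problems, and analogous limits for smooth activations, remain open.

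\appendices

\section{Proof of Proposition~\ref{prop:analytic}}\label{app:analytic}

We use the sublevel estimate of \cite{CCW99}: if $k\ge1$ and $|G^{(k)}|\ge\beta>0$ on an interval, then $\{|G|\le s\}$ has measure at most $C_k(s/\beta)^{1/k}$ in that interval.

It suffices to treat $s\le1$. The signed distance to a hyperplane is $G(\bx)=\langle\bu,(\bx,\by^*(\bx))\rangle-b$ with $\|\bu\|=1$. Since $\bz^*$ is bounded, only a compact set of pairs $(\bu,b)$ matters. By hypothesis, no such $G$ vanishes identically.

By analyticity, for each $(\bu,b,\bx)$ some directional derivative of $G$, of an order $k\ge0$, is nonzero at $\bx$. It stays bounded away from zero on a ball around $\bx$, for all nearby $(\bu,b)$. If $k=0$, the sublevel set misses the ball for small $s$. If $k\ge1$, the sublevel estimate and Fubini's theorem bound its measure in the ball by a constant times $s^{1/k}$. A finite subcover and the bound on the density finish the proof. \qed

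\section{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:slack}}\label{app:general}

The following notation is used in all the lower bounds. Call $\omega=(\by_0,\bn_1,\dots,\bn_L)$ the \emph{seed}. It is independent of $\bx$. For a fixed seed, we absorb $\bn_l$ into layer $l$, which preserves the width. Let $S_l$ be the pattern of this layer at $(\bx,\by_{l-1})$, and let $S_l^*$ be its pattern at $\bz^*$. Given the seed and $S_{1:l}=(S_1,\dots,S_l)$, the estimate $\by_l$ is an affine function of $\bx$. We write $H(\cdot)$ for Shannon entropy \cite{CT06}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
First, we show that the patterns freeze. If $S_l\ne S_l^*$, then the zero hyperplane of some nonconstant gate lies within $\|\by_{l-1}-\by^*\|$ of $\bz^*$. Assumption~\ref{A1} and Markov's inequality give
\[
\pi_l:=P(S_l\ne S_l^*)\le wKs^\alpha+Rq^{l-1}/s
\]
for every $s>0$. Taking $s=q^{(l-1)/2}$ yields $\pi_l\le\min\{1,Cwq^{\alpha(l-1)/2}\}$. Hence
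\begin{equation}\label{eq:pisum}
\textstyle\sum_l\sqrt{\pi_l}\le C\gamma^{-1}\log 2w.
\end{equation}

Second, we bound $h:=H(S_{1:L}\mid\omega)$. For a fixed seed, all the patterns $S_l^*$ are evaluated at the same point of $\mathbb R^D$. Their joint value therefore has at most $(wL+1)^D$ possibilities. The binary entropy of $\pi$ is at most $2\sqrt\pi$, so Fano's inequality gives
\[
H(S_l\mid S_l^*,\omega)\le2\sqrt{\pi_l}+\pi_lD\log(w+1).
\]
By the chain rule and \eqref{eq:pisum},
\begin{equation}\label{eq:hbound}
h\le D\log(wL+1)+C\gamma^{-1}\log^2 2w.
\end{equation}

Third, we turn entropy into error. The nonnegative variable $-\log P(S_{1:L}\mid\omega)$ has mean $h$, so it is at most $2h+1$ with probability at least $1/2$. For each seed, at most $e^{2h+1}$ pattern sequences satisfy this bound. On each of them, the first coordinate of $\by_L$ is an affine function $\lambda(\bx)$. The event $\|\by_L-\by^*\|\le s$ then puts $\bz^*$ within $s$ of the hyperplane on which the first coordinate of $\by$ equals $\lambda(\bx)$. Thus
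\[
P(\|\by_L-\by^*\|\le s)\le\tfrac12+Ke^{2h+1}s^\alpha.
\]
Choose $s$ so that the last term is $1/4$. Then $Z_L\ge s/4$, and \eqref{eq:hbound} gives
\begin{equation}\label{eq:logerr}
\log(1/Z_L)\le C\big(\gamma^{-1}\log^2 2w+\log L\big).
\end{equation}

Finally, put $X=\gamma\sqrt L$. Combine \eqref{eq:logerr} with $Z_L\le Re^{-\gamma L}$, multiply by $\gamma$, and use $\log L\le2\sqrt L$. This gives $X^2\le C(\log^2 2w+X)$, and so $X\le C\log 2w$. It follows that $\log L\le2X/\gamma\le C\gamma^{-1}\log 2w$. Substituting in \eqref{eq:logerr} proves the error floor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slack}]
Set $\mu=1$ in the case of \eqref{CII}. Iterating the relaxed constraints gives $Z_l\le Rq^l+\zeta/(\mu\epsilon)$. Let $C_0$ be the constant of Theorem~\ref{thm:general} with $2R$ in place of $R$, and let $L_0=\lfloor C_0^2\epsilon^{-2}\log^2 2w\rfloor+1$. For $C\ge C_0^2$ we have $L\ge L_0$. If $\zeta/(\mu\epsilon)\le Rq^{L_0}$, the first $L_0$ layers would satisfy \eqref{eq:env} with $2R$, contradicting the theorem. Hence $\zeta/\epsilon>\mu Re^{-\gamma L_0}$, and $\gamma L_0\le C\epsilon^{-1}\log^2 2w$.
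\end{proof}

\section{Proofs of Theorem~\ref{thm:perturb} and Corollary~\ref{cor:noise}}\label{app:perturb}

\begin{proof}[Proof of Theorem~\ref{thm:perturb}]
Put $N=wL$ and
\[
\rho=\Big(\frac{\eta}{3K(N+1)^{D+1}}\Big)^{1/\alpha},\qquad s=\frac{\eta\rho}{3}.
\]
For $C$ large enough, $s\ge(\eta/N)^C$, and the hypothesis on $t$ gives $(L+1)Rq^t/s\le\eta/3$.

Fix the seed. Each of the at most $(N+1)^D$ values of $S^*_{t+1:L}$ selects an affine map in every layer after $t$. Write the composition of these maps up to layer $l$ as $\by\mapsto\bA_l\by+\bb_l(\bx)$. Whenever $\theta:=\|\bA_l-\bI\|>\eta$ in operator norm, choose a unit vector $\bu$ with $\|(\bA_l-\bI)^\top\bu\|=\theta$, and record the hyperplane
\begin{equation}\label{eq:plane}
\bu^\top\big((\bA_l-\bI)\by+\bb_l(\bx)\big)=0.
\end{equation}
Record also the zero hyperplanes of all nonconstant gates. The list depends only on the seed and has at most $2(N+1)^{D+1}$ members.

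By Assumption~\ref{A1} and Markov's inequality, the following two statements hold together with probability at least $1-\eta$. The point $\bz^*$ is farther than $\rho$ from every recorded hyperplane, and $\|\by_l-\by^*\|\le s$ for $t\le l\le L$.

On this event, $S_l=S_l^*$ for $l>t$, so $\by_l=\bA_l\by_t+\bb_l(\bx)$. Therefore
\[
(\bA_l-\bI)\by^*+\bb_l(\bx)=(\by_l-\by^*)-\bA_l(\by_t-\by^*),
\]
and this vector has norm at most $(2+\theta)s$. If $\theta>\eta$, then $\bz^*$ is within $(2+\theta)s/\theta\le3s/\eta=\rho$ of \eqref{eq:plane}, a contradiction. Thus $\|\bA_l-\bI\|\le\eta$ for all $l>t$.

Now let $\|\bv\|\le s$ and $\bA_t=\bI$. Each point $\by_l+\bA_l\bv$ is within $3s<\rho$ of $\by^*$, so it has the same pattern in the next layer as $\by^*$. By induction on $l$, these points form the perturbed trajectory. Hence $\by_L^{t,\bv}-\by_L=\bA_L\bv$, which proves \eqref{eq:perturb}.
\end{proof}

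\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Let $C_0$ be the constant of Theorem~\ref{thm:perturb}. Take $\eta=1/4$, $t=\lceil C_0\epsilon^{-1}\log 4wL\rceil$, and $r=(4wL)^{-C_0}$. If $t\ge L$, the claim is immediate. Otherwise, $\sigma:=\sigma_{t+1}\ge\hat\sigma(4wL)^{-2C_0}/4$. Put $\sigma'=\min\{\sigma,r/(2\sqrt d)\}$.

Let $\tilde\bn$ be an independent copy of $\bn_{t+1}$, and define $\bn'=\beta\bn_{t+1}+\sqrt{1-\beta^2}\,\tilde\bn$ with $\beta=1-(\sigma')^2/(2\sigma^2)$. Then $\bn'$ has the law of $\bn_{t+1}$, and $\bv=\bn'-\bn_{t+1}$ has law $\mathcal N(0,(\sigma')^2\bI)$. Each of the events $\|\bv\|>r$ and $\|\bv\|<\sigma'/4$ has probability at most $1/4$. By Theorem~\ref{thm:perturb} and a union bound, $\|\by_L^{t,\bv}-\by_L\|\ge3\sigma'/16$ with probability at least $1/4$.

The output $\by_L^{t,\bv}$ is the one obtained by using $\bn'$ in layer $t+1$, so its expected error is also $Z_L$. The triangle inequality gives $2Rq^L\ge3\sigma'/64\ge c(4wL)^{-2C_0}$, and the claim follows.
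\end{proof}

\section{Lower Bounds for Scalar Least Squares}\label{app:lower}

We begin with two elementary consequences of $1/4\le g''\le2$ on $[1,2]$.

\begin{lemma}\label{lem:curve}
Let $G=g-\lambda$ with $\lambda$ affine.
(i) The set $\{x\in[1,2]:|G(x)|\le s\}$ is a union of at most two intervals, each of length at most $8\sqrt s$.
(ii) On every interval $I\subseteq[1,2]$ of positive length, $\sup_I|G|$ is at most an absolute constant times the mean of $|G|$ over $I$.
\end{lemma}
\begin{proof}
By convexity, the set in (i) is a difference of two nested intervals. If it contains $[x,x+h]$, then
\[
h^2/16\le G(x)+G(x+h)-2G(x+h/2)\le4s,
\]
which proves (i). For (ii), let $h$ be the length of $I$ and let $a$ be the mean. Since $|G|\le2a$ on at least half of $I$, part (i) gives $h^2\le2048a$. On $I$, the function $G$ is within $h^2/4$ of its chord. The supremum of the absolute value of an affine function is at most four times its mean absolute value. Hence $\sup_I|G|\le4(a+h^2/4)+h^2/4\le Ca$.
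\end{proof}

Next, we encode the patterns by integers. Fix the seed. Each gate of layer $l$ that depends on $y$ vanishes on a line $y=\lambda_{lj}(x)$. Cut $[1,2]$ wherever two distinct lines of the same layer cross, a line meets the graph of $g$, or a nonconstant gate that depends only on $x$ vanishes. Each layer contributes at most $\binom w2+2w\le2w^2$ cuts. There result at most $3Lw^2$ open intervals, which we call \emph{zones}. Define
\[
N_l=\sum_j\big[\sgn(y_{l-1}-\lambda_{lj}(x))-\sgn(g(x)-\lambda_{lj}(x))\big].
\]
This is an integer in $[-2w,2w]$. Within a zone, the vertical order of the curve and the lines of layer $l$ is fixed. So $N_l$ identifies the line, or the gap between lines, in which $y_{l-1}$ lies. Consequently, \emph{the seed, the zone, and $N_l$ determine $S_l$}.

Let $P_l$ be the law of $N_l$ when both $x$ and the seed are random, and set $\cH=\sum_{l=1}^LH(N_l)$.

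\begin{lemma}\label{lem:entropy}
A descending network on \eqref{LS} satisfies $\cH\le(\log w+C)^2/\gamma$, where $C$ depends only on $R$.
\end{lemma}
\begin{proof}
Put $w_l=wq^{(l-1)/2}$ and $\bar w_l=\min\{1,w_l\}$. If $|y_{l-1}-g(x)|\le s$, then $|N_l|$ is at most twice the number of lines with $|g(x)-\lambda_{lj}(x)|\le s$. By Lemma~\ref{lem:curve}(i) and Markov's inequality, for all real $k>0$,
\[
P(|N_l|\ge k)\le Rq^{l-1}/s+32w\sqrt s/k.
\]
The choice $s=q^{l-1}(k/w_l)^{2/3}$ gives
\begin{equation}\label{eq:tail}
P(|N_l|\ge k)\le(R+32)(w_l/k)^{2/3}.
\end{equation}
The weights $(1+|k|/w_l)^{-2}$, $k\in\mathbb Z$, sum to at most $1+2w_l$. Gibbs' inequality therefore yields
\begin{align*}
H(N_l)&\le\log(1+2w_l)+2\,\E\log(1+|N_l|/w_l)\\
&=\log(1+2w_l)+2\int_0^\infty\frac{P(|N_l|>w_lu)}{1+u}\,du.
\end{align*}
By \eqref{eq:tail}, the probability in the integral is at most $Cu^{-2/3}$. It is also at most $P(|N_l|\ge1)\le C\bar w_l^{2/3}$. We bound it by the geometric mean $Cu^{-1/3}\bar w_l^{1/3}$ of these two estimates, which makes the integral converge. Thus
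\[
H(N_l)\le[\log w_l]_++C\bar w_l^{1/3}.
\]
Comparison with integrals gives
\begin{align*}
\textstyle\sum_l[\log w_l]_+&\le\log w+\gamma^{-1}\log^2w,\\
\textstyle\sum_l\bar w_l^{1/3}&\le1+\gamma^{-1}(2\log w+6).
\end{align*}
Summing over $l$ and using $\gamma<1$ proves the lemma.
\end{proof}

Counting pattern sequences would now bound the error below by roughly $e^{-2\cH}$. The next lemma removes the factor two by splitting the network into two parts.

\begin{lemma}\label{lem:split}
Every network of width $w$ and depth $L$ on \eqref{LS} satisfies $Z_L\ge c(wL)^{-11}e^{-\cH}$, with an absolute constant $c$.
\end{lemma}
\begin{proof}
We may assume $Z_L<\infty$. Also $Z_L>0$, since $g$ is not piecewise affine. For a fixed seed, the inputs with a given value of $S_{1:t}$ form an interval, because they are described by affine inequalities in $x$. For $t=L$, call these intervals \emph{pieces}. We discard the finitely many cut points and one-point pieces. Let $\bar e(x)$ be the supremum of $|y_L-g|$ over the piece containing $x$. Lemma~\ref{lem:curve}(ii) gives $\E\bar e\le CZ_L$.

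Define $\Lambda_l=-\log P_l(N_l)\ge0$ and $\Lambda=\sum_l\Lambda_l$, so that $\E\Lambda=\cH$. We claim that, for every seed and every $s>0$, the set $E=\{x:\Lambda\le\cH+1,\ \bar e\le s\}$ has measure
\begin{equation}\label{eq:claim}
|E|\le C(wL)^4e^{\cH/2}\sqrt s.
\end{equation}

\emph{Counting prefixes and suffixes.} For $x\in E$, let $t\in\{0,\dots,L\}$ be the largest index with $\sum_{l\le t}\Lambda_l\le(\cH+1)/2$. Then $\sum_{l\ge t+2}\Lambda_l\le(\cH+1)/2$ as well. Call $(t,S_{1:t})$ the \emph{prefix} of $x$ and $(t,S_{t+1:L})$ its \emph{suffix}.

A product of the laws $P_l$ gives mass at least $e^{-(\cH+1)/2}$ to at most $e^{(\cH+1)/2}$ sequences. Allowing for the choice of $t$ and of the zone, the points of $E$ have at most
\[
F=3L(L+1)w^2e^{(\cH+1)/2}
\]
prefixes. Allowing also for $N_{t+1}$, they have at most $(4w+1)F$ suffixes.

\emph{Locating a piece.} Let $I$ be the piece containing $x\in E$, and let $\xi$ be its right endpoint. Lemma~\ref{lem:curve}(i) gives $0\le\xi-x\le8\sqrt s$. The prefix determines an interval $J\supseteq I$ and an affine function $\lambda$ that equals $y_t$ on $J$. The suffix determines the set $Q$ of states $(x',y)$ from which layers $t+1,\dots,L$ produce the patterns $S_{t+1:L}$. This set is described by at most $wL$ affine inequalities, and on it the output is an affine function $\Psi(x',y)$. Both the inequalities and $\Psi$ depend only on the suffix, and
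\[
I=\{x'\in J:(x',\lambda(x'))\in Q\}.
\]

If $\xi$ is the right endpoint of $J$, it is determined by the prefix. Such points $x$ have total measure at most $8F\sqrt s$.

Otherwise, one of the inequalities of $Q$ ceases to hold at $\xi$. Its affine function $b$ is then nonconstant and satisfies $b(\xi,\lambda(\xi))=0$. If $b$ does not depend on $y$, it determines $\xi$. If it does, its zero set is a line $y=\tilde\lambda(x')$ with $\tilde\lambda(\xi)=\lambda(\xi)$. Letting $x'\to\xi$ within $I$ shows that
\[
|\Psi(\xi,\tilde\lambda(\xi))-g(\xi)|\le s.
\]
The function $x'\mapsto\Psi(x',\tilde\lambda(x'))$ is affine and depends only on the suffix and $b$. By Lemma~\ref{lem:curve}(i), it confines $\xi$ to two intervals of length at most $8\sqrt s$. Each suffix and inequality thus accounts for a set of points $x$ of measure at most $32\sqrt s$. Altogether,
\[
|E|\le\big(8+32wL(4w+1)\big)F\sqrt s,
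\]
which proves \eqref{eq:claim}.

\emph{Conclusion.} Markov's inequality gives $P(\Lambda\le\cH+1)\ge1/(\cH+1)$ and $P(\bar e>s)\le CZ_L/s$. Averaging \eqref{eq:claim} over the seed, we obtain
\[
\frac1{\cH+1}\le C(wL)^4e^{\cH/2}\sqrt s+\frac{CZ_L}{s}.
\]
Taking $s=2C(\cH+1)Z_L$ gives $Z_L\ge c(\cH+1)^{-3}(wL)^{-8}e^{-\cH}$. Finally, $\cH\le L\log(4w+1)$ implies $\cH+1\le5wL$.
\end{proof}

The lower bound of Proposition~\ref{prop:free} follows from Lemma~\ref{lem:split} and $\cH\le L\log(4w+1)$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
Both families of constraints imply \eqref{eq:env} with $R=4\E|y_0|+2$. Lemmas~\ref{lem:entropy} and~\ref{lem:split} give
\begin{equation}\label{eq:combine}
\log(1/Z_L)\le\gamma^{-1}(\log w+C)^2+11\log(wL)+C.
\end{equation}
Put $X=\gamma\sqrt L$. Using $Z_L\le Re^{-\gamma L}$, $\gamma<1$, and $\gamma\log L\le2X$, we get $X^2\le(\log w+C)^2+22X$ after enlarging $C$. Completing the square gives $X\le\log w+C$, which is the lower bound in \eqref{eq:sharp}. It also gives $\log(wL)\le C\gamma^{-1}(1+\log w)$. Substituting this in \eqref{eq:combine} proves \eqref{eq:floor}.
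\end{proof}

\section{Upper Bounds for Scalar Least Squares}\label{app:upper}

All networks in this appendix are noiseless. We first build an unconstrained network by digit extraction, a technique used for neural networks in \cite{BMM98}. We then hide its state in a thin band around the solution.

\begin{lemma}\label{lem:digits}
Let $m_1,\dots,m_T\ge2$, $B\ge1$, and $1\le t<T$ be integers with $\prod_{l\le t}m_l\ge B$ and $\prod_{l>t}m_l\ge B$. There is a network $u_0=0,u_1,\dots,u_T$ of ReLU layers, with at most $2(m_l-1)$ units in layer $l$, such that $\E|u_T-g(x)|<3/B^2$.
\end{lemma}
\begin{proof}
Discard the finitely many $x$ for which $B/x$ is an integer, and put $\nu=\lfloor B/x\rfloor<B$. We begin with layers that are an affine function plus $m_l-1$ terms $\one\{a>0\}A$, where $a$ and $A$ are affine in $(x,u)$.

\emph{First pass.} For $0\le l\le t$, let $b_l=\prod_{l<i\le t}m_i$. For $1\le l\le t$, set
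\[
u_l=u_{l-1}+b_lx\sum_{k=1}^{m_l-1}\one\{B-u_{l-1}-kb_lx>0\}.
\]
This is long division. By induction, $u_l=xb_l\lfloor\nu/b_l\rfloor$, so $u_t=\nu x$. No gate vanishes along the way, because $B/x$ is not an integer.

\emph{Second pass.} For $t\le l\le T$, let $b_l'=\prod_{l<i\le T}m_i$ and $r_l=\nu\bmod b_l'$. Then $r_t=\nu$ and $r_T=0$. Fix a small $\tau>0$, and for $l>t$ set
\begin{align*}
\Delta_l&=b_l'\sum_{k=1}^{m_l-1}\one\{u_{l-1}-(kb_l'-\tfrac12)x>0\},\\
u_l&=u_{l-1}-\Delta_lx+\tau\Delta_l(2B-2u_{l-1}+\Delta_lx).
\end{align*}
For each value of $\Delta_l$, the update is affine in $(x,u_{l-1})$. The thresholds are nested since $x>0$, so a telescoping sum puts the layer in the stated form. We claim that, uniformly in $x$ as $\tau\to0$,
\[
u_l=r_lx+\tau\big[2B(\nu-r_l)-(\nu^2-r_l^2)x\big]+O(\tau^2).
\]
This holds for $l=t$. If it holds for $l-1$, then every gate of layer $l$ has magnitude at least $1/2-O(\tau)$, and $\Delta_l=r_{l-1}-r_l$. The identity $\Delta_l(2r_{l-1}-\Delta_l)=r_{l-1}^2-r_l^2$ completes the induction.

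Rescale the last layer by $1/(\tau B^2)$. With $\beta=\nu/B$, its output is $2\beta-\beta^2x+O(\tau)$, and
\[
0\le1/x-(2\beta-\beta^2x)=x(1/x-\beta)^2\le2/B^2.
\]
Fix $\tau$ so small that the expected error is less than $3/B^2$.

\emph{Passing to ReLUs.} Replace each term $\one\{a>0\}A$ by
\[
\big([a+\theta A]_+-[a]_+\big)/\theta,\qquad\theta>0.
\]
This expression is bounded by $|A|$, and it equals the original term when $\theta|A|<|a|$. The new states are therefore bounded uniformly in $x$ and $\theta$. For each retained $x$, they equal the old states once $\theta$ is small. Dominated convergence finishes the proof.
\end{proof}

The upper bound of Proposition~\ref{prop:free} is the case $T=L$, $t=L/2$, $m_l=\lfloor w/2\rfloor+1$, and $B=m_1^{L/2}$. The first layer ignores $y_0$.

For an integer $M\ge1$, let $\Pi^M$ be the maximum of the tangents to $g$ at the midpoints of $M$ equal subintervals of $[1,2]$. It is an affine function plus $M-1$ ReLUs of $x$, and
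\begin{equation}\label{eq:polygon}
0\le g-\Pi^M\le1/(4M^2).
\end{equation}

\begin{lemma}\label{lem:hide}
Let $u_0=0,u_1,\dots,u_T$ be a network of ReLU layers with at most $k_l$ units in layer $l$. Let $1\le M_1\le\dots\le M_T$ be integers, and let $\delta>0$. There is a network of ReLU layers, with at most $(k_l+2)M_l$ units in layer $l$, such that $\E|y_l-\Pi^{M_l}|<\delta$ for $1\le l<T$ and $\E|y_T-u_T|<\delta$.
\end{lemma}
\begin{proof}
Write $\Pi_l=\Pi^{M_l}$. By homogeneity and the identity $[-a]_+=[a]_+-a$, we may assume that every unit involving the state has the form $[u+b(x)]_+$. For $\eta>0$, we define states $\tilde u_l$ and set
\[
y_l=\Pi_l(x)-\eta\tilde u_l\quad(1\le l<T),\qquad y_T=\tilde u_T.
\]
Let $\tilde u_1=u_1$, which depends only on $x$. For $l\ge2$, compute $\tilde u_l$ by the original layer with two changes. In the affine part, use $\tilde u_{l-1}=(\Pi_{l-1}(x)-y_{l-1})/\eta$. Replace each unit $[u+b(x)]_+$ by
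\begin{equation}\label{eq:replicate}
\sum_{i=1}^{M_{l-1}}\Big[\frac{\ell_i(x)-y_{l-1}}{\eta}+b(x)\Big]_+,
\end{equation}
where the $\ell_i$ are the tangents that define $\Pi_{l-1}$. Then $y_l$ is a ReLU layer in $(x,y_{l-1})$. It has at most $k_1+M_1$ units for $l=1$, and at most $(k_l+1)M_{l-1}+M_l$ units for $l\ge2$.

The $i$th term of \eqref{eq:replicate} equals
\[
\big[\tilde u_{l-1}+b(x)-(\Pi_{l-1}(x)-\ell_i(x))/\eta\big]_+,
\]
which is at most $|\tilde u_{l-1}+b(x)|$. By induction, the states $\tilde u_l$ are bounded uniformly in $x$ and $\eta$. If $x$ is not a breakpoint of any $\Pi_l$, then exactly one tangent attains the maximum $\Pi_{l-1}(x)$, and the other terms vanish for small $\eta$. Hence $\tilde u_l=u_l$ at that $x$ for all small $\eta$. Dominated convergence proves the lemma.
\end{proof}

It remains to convert error bounds into the constraints themselves. Let $\cR_l$ denote the left-hand side of the chosen constraint at layer $l$, and let $\cR_0$ be the same quantity at initialization.

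\begin{lemma}\label{lem:offset}
On \eqref{LS}, or on the problem of Proposition~\ref{prop:dummy}, suppose that a network has $\cR_l\le q^l/9$ for all $l\ge1$. Then its biases can be changed so that every constraint holds with equality.
\end{lemma}
\begin{proof}
Since the initialization is independent of $x$,
\[
\cR_0\ge\min_{y\in\mathbb R}\E|y-1/x|=\log(9/8)>1/9.
\]
Adding a constant $o$ to the first coordinate of the $l$th estimate changes $\cR_l$ continuously, and $\cR_l\to\infty$ as $o\to\infty$. Choose $o_l\ge0$ that makes it equal to $q^l\cR_0$. Add $o_l$ at the output of layer $l$ and subtract it at the input of layer $l+1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
We have $|\nabla f|=x^2|y-g|\le4|y-g|$. By Lemma~\ref{lem:offset}, it therefore suffices to achieve $Z_l\le q^l/36$ for $1\le l\le L$. If $L\le3$, output $\Pi^{12}$ in the first layer and keep it; \eqref{eq:polygon} gives the required bound.

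For $L\ge4$, set
\begin{gather*}
W=q^{-\sqrt L},\quad T=\lfloor2\sqrt L\rfloor,\quad B=\lceil11q^{-L/2}\rceil,\\
m_l=\lceil20Wq^{l/2}\rceil,\quad M_l=\lceil4q^{-l/2}\rceil\quad(1\le l\le T).
\end{gather*}
Then $4\le T\le L$ and $Wq^{l/2}\ge1$. Hence $20\le m_l\le21Wq^{l/2}$ and $M_l\le5q^{-l/2}$. A left Riemann sum gives $\sum_{l=0}^T(\sqrt L-l/2)\ge L$, so
\[
\prod_{l=1}^Tm_l\ge\frac{20^Tq^{-L}}{W}\ge21WB^2.
\]
The last inequality uses $B^2\le144q^{-L}$, $W^2\le2^{T+1}$, and $10^T\ge6048$.

Let $t$ be the first index with $\prod_{l\le t}m_l\ge B$. This product is less than $21WB$, so $\prod_{l>t}m_l\ge B$ and $t<T$. Lemma~\ref{lem:digits} gives a network with error less than $3/B^2<q^L/36$. Apply Lemma~\ref{lem:hide} to it. Layer $l$ of the resulting network has at most $2m_lM_l\le210W$ units.

By \eqref{eq:polygon}, $g-\Pi^{M_l}\le q^l/64$. For small enough $\delta$, we thus have $Z_l\le q^l/36$ for $l<T$ and $Z_T\le q^L/36$. Appending $L-T$ identity layers proves the upper bound in \eqref{eq:sharp}.

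For \eqref{eq:attain}, take $L=\lfloor\gamma^{-2}\log^2(w/210)\rfloor$, which is at least one when $w\ge420$. The network just constructed has width at most $w$, and
\[
Z_L\le q^L\cR_0\le2\cR_0\exp\big(-\gamma^{-1}\log^2(w/210)\big).\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:dummy}}\label{app:dummy}

Let $\chi(s)=2\min\{s,1-s\}$, and let $\chi^k$ be its $k$-fold composition. Yarotsky's identity \cite{Yar17} states that $s^2=s-\sum_{k\ge1}4^{-k}\chi^k(s)$ on $[0,1]$. Put $s=1/x$ and multiply by $x$. With $t_k=x\chi^k(1/x)\in[0,2]$, we obtain
\[
\frac1x=1-\sum_{k\ge1}4^{-k}t_k,\qquad t_{k+1}=2t_k-2[2t_k-x]_+.
\]
Let layer $l\ge1$ output
\[
y_l=1-\sum_{k=1}^{l+3}4^{-k}t_k,\qquad y_l'=4^{-l-3}t_{l+3}.
\]
The first output is a piecewise-affine function of $x$ with at most seven breakpoints in $(1,2)$. Each later layer needs one ReLU, by the recursion for $t_k$. We have $|y_l-1/x|\le\frac23\,4^{-l-3}$ and $|y_l'|\le2\cdot4^{-l-3}$. The gradient norm and the distance to the optimum are therefore both at most $5\cdot4^{-l-3}\le2^{-l}/9$. Lemma~\ref{lem:offset} with $q=1/2$ completes the proof. \qed

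\end{document}
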